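# The Computational Price of Rectangular Channel Uncertainty in Downlink Multiuser MISO Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When channel coefficients are quantized one by one, a base station knows each user's channel only up to a box. We study how much of the tolerable box size is lost if the precoder must be found in polynomial time and must come with a quality-of-service guarantee. The side of the box may depend on the user, but not on the coordinate. For mean square error targets, one semidefinite program loses at most a factor $\sqrt{\pi/2}$, and no smaller factor is possible unless P = NP. The main result concerns the exact, non-convex problem with signal-to-interference-plus-noise ratio targets. If all targets are at least $\gamma_0>1$, a randomized algorithm meets them within a factor $1-\eta$ and loses at most $(1+\eta)\sqrt{\pi/2}\,\gamma_0/(\gamma_0-1)$ in box size. It runs in polynomial time for every fixed $\eta>0$. As $\eta\to0$ and $\gamma_0\to\infty$, this loss is optimal unless NP $\subseteq$ BPP. With the same tolerance, the loss is an absolute constant for every fixed $\gamma_0>0$, and it is $1+\eta$ for every fixed number of users.**

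***Index Terms*—Multiuser multiple-input single-output (MISO) systems, robustness, interval uncertainty, semidefinite programming, hardness of approximation.**

## I. Introduction

A base station (BS) with an antenna array can serve several single-antenna users at once. If the channels are known exactly, the precoder of least power that meets given quality-of-service (QoS) targets is the solution of a conic program [1]. In practice the BS often works with quantized channels, and the targets should hold throughout the quantization cells. For scalar quantization, these cells are boxes.

Vučić and Boche [2] studied such designs with mean square error (MSE) targets and with signal-to-interference-plus-noise ratio (SINR) targets. They pointed out that the largest sustainable uncertainty determines how coarse the quantizer may be. Their work leaves two obstacles. First, with $M$ antennas and a box, their exact MSE design needs $2^{2M}$ linear matrix inequalities (LMIs) per user, and their approximations are assessed by simulation. Second, the robust SINR problem is non-convex, because the phase of the useful signal varies with the unknown channel. They left its solution open even for balls.

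This paper treats both obstacles together. We measure a method by the factor that it loses in the size of the box, relative to the best linear precoder with the same power budget.

### A. Related Work and Contributions

For ellipsoidal errors, a convex restriction of the SINR problem was introduced in [3]. It was solved by the ellipsoid method in [2] and by an exact LMI in [4]. The semidefinite relaxation of [5] solves the unrestricted problem under sufficient conditions such as those in [6]. These results depend on the error region being an ellipsoid.

For boxes, compact conservative LMIs appear in [2] and [7]. Robust optimization theory bounds the loss of such approximations of conic quadratic constraints by $\pi/2$ [8]–[10]. Nesterov's theorem [11] gives $\sqrt{\pi/2}$ when the norm to be bounded has no nominal term. Briët, Regev and Saket [12] proved that the latter factor is optimal for evaluating such a norm. All of these bounds concern convex constraints. We know of no published constant-factor guarantee for the exact SINR problem with boxes.

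The contributions are as follows:

- We give a randomized algorithm for the exact SINR problem, with an arbitrarily small fixed tolerance on the targets. Its loss tends to $\sqrt{\pi/2}$ as the targets grow and the tolerance shrinks (Theorem 3). By contrast, the worst-case loss of the convex restriction in [2], [3] grows without bound.
- For MSE targets, we show that an LMI of the type used in [7], [9] loses at most $\sqrt{\pi/2}$ (Theorem 1).
- Under standard complexity assumptions, no efficient method that guarantees its output has a smaller loss, for either QoS measure (Theorem 2).

Several tools are borrowed. Lemma 1 combines the projection argument of Rietz, as presented in [13], with the biased Gaussian rounding of [14]. Lemma 3 uses the conditioning technique of [14], [15]. Algorithm 1 uses multiplicative weights [16], and it collects violated channels as cutting-set methods do [17].

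### B. Notation

Channels and channel errors are row vectors. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the $l_1$-norm, the Euclidean or spectral norm, and the Frobenius norm. The standard basis vectors are $\boldsymbol e_k$, and $j$ is the imaginary unit. We put

$$\vartheta=\sqrt{\pi/2},\qquad \mathcal B=\{\boldsymbol\delta\in\mathbb C^{1\times M}:\ |\Re\delta_m|\le1,\ |\Im\delta_m|\le1\ \ \forall m\},$$

and $\|\boldsymbol A\|_{\mathcal B}=\max_{\boldsymbol\delta\in\mathcal B}\|\boldsymbol\delta\boldsymbol A\|_2$. The real forms of a row vector and of a matrix are

$$\tilde{\boldsymbol b}=\begin{bmatrix}\Re\boldsymbol b&\Im\boldsymbol b\end{bmatrix},\qquad \tilde{\boldsymbol A}=\begin{bmatrix}\Re\boldsymbol A&\Im\boldsymbol A\\-\Im\boldsymbol A&\Re\boldsymbol A\end{bmatrix}.$$

Thus $\|\boldsymbol b+\boldsymbol\delta\boldsymbol A\|_2=\|\tilde{\boldsymbol b}+\tilde{\boldsymbol\delta}\tilde{\boldsymbol A}\|_2$, and $\mathcal B$ corresponds to $[-1,1]^{2M}$.

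### C. Outline of the Paper

Section II defines the model and the loss of a method. Section III treats MSE targets, and Section IV proves the lower bound. The SINR problem is the subject of Section V. Section VI compares the results with earlier designs, and Section VII concludes.

## II. System Model

The BS has $M$ antennas and sends independent unit-power symbols to $K$ users. Its precoder $\boldsymbol G=[\boldsymbol g_1\ \cdots\ \boldsymbol g_K]\in\mathbb C^{M\times K}$ must satisfy $\|\boldsymbol G\|_F^2\le P$. User $k$ has noise variance $\sigma_k^2>0$ and channel

$$\boldsymbol h_k=\hat{\boldsymbol h}_k+\varepsilon_k\boldsymbol\delta,\qquad \boldsymbol\delta\in\rho\mathcal B. \tag{1}$$

The estimate $\hat{\boldsymbol h}_k$ and the bound $\varepsilon_k\ge0$ are known. We call $\rho$ the *level* of uncertainty. Level 1 is the rectangular model of [2, Section V].

The two QoS measures are

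$$\mathrm{SINR}_k=\frac{|\boldsymbol h_k\boldsymbol g_k|^2}{\sum_{l\ne k}|\boldsymbol h_k\boldsymbol g_l|^2+\sigma_k^2},\qquad \mathrm{MSE}_k=\frac{\|\boldsymbol h_k\boldsymbol G-f_k\boldsymbol e_k^T\|_2^2+\sigma_k^2}{f_k^2},$$

where the receiver scalings $f_k>0$ are part of the design. Given targets $\gamma_k>0$, the SINR problem requires $\mathrm{SINR}_k\ge\gamma_k$ for all channels in (1). The MSE problem requires $\mathrm{MSE}_k\le\mu_k=1/(1+\gamma_k)$ for the same channels. For each channel, the MSE requirement implies the SINR requirement [2, Theorem 4].

*Definition 1:* A *$(\rho,\eta)$-method* is an algorithm that either returns a design or declines, and that has two properties.

- *Safety:* A returned design has power at most $P$ and meets the targets $(1-\eta)\gamma_k$ at level 1.
- *Completeness:* A design is returned whenever the targets $\gamma_k$ can be met at level $\rho$ with power at most $P$.

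We call $\rho$ the *loss* and $\eta$ the *tolerance*. A randomized method may violate each property with probability at most $1/3$.

The data are rational, and running times refer to their binary length. Convex subproblems can be solved to exponentially small error in polynomial time [18]. The tests in our algorithms have margins that absorb such errors, so we omit them from the formulas.

## III. MSE as the Performance Measure

The following lemma realizes prescribed first and second moments inside a slightly larger box. The mean is reproduced exactly, which allows us to handle the nominal channel.

**Lemma 1:** Let $\boldsymbol m\in\mathbb R^{1\times n}$ and $\boldsymbol C\succeq\boldsymbol0$ satisfy $m_i^2+C_{ii}\le1$ for all $i$. One can efficiently sample a random vector $\boldsymbol x\in[-\vartheta,\vartheta]^n$ with

$$\mathrm E\{\boldsymbol x\}=\boldsymbol m,\qquad \mathrm{Cov}(\boldsymbol x)\succeq\boldsymbol C,\qquad |\mathr{Cov}(x_i,x_l)|\le49|C_{il}|.$$

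*Proof:* Put $s_i=\sqrt{C_{ii}}$. Let $\xi_1,\dots,\xi_n$ be jointly Gaussian and standard, with correlations $R_{il}$ such that $s_is_lR_{il}=C_{il}$.

If $s_i\le1/5$, set $x_i=m_i+\vartheta s_i\,\mathrm{sign}(\xi_i)$. Then $|x_i|\le1+\vartheta/5<\vartheta$.

Otherwise, define $t_i$ by $\int_0^{t_i}e^{-u^2/2}du=m_i$, and put $y_i=\vartheta\,\mathrm{sign}(\xi_i+t_i)$. This gives $\mathrm E\{y_i\}=m_i$ and $\mathrm E\{y_i\xi_i\}=e^{-t_i^2/2}$. The even function $e^{-t^2}+(\int_0^te^{-u^2/2}du)^2$ equals 1 at zero and is nondecreasing for $t\ge0$. Hence $e^{-t_i^2}\ge1-m_i^2\ge s_i^2$. We set

$$x_i=m_i+s_ie^{t_i^2/2}(y_i-m_i),$$

which is a convex combination of $m_i$ and $y_i$.

In both cases $x_i$ depends only on $\xi_i$. It has mean $m_i$, standard deviation at most $7s_i$, and $\mathrm E\{x_i\xi_i\}=s_i$. Gaussian regression gives $\mathrm E\{x_i\xi_l\}=s_iR_{il}$. Therefore the residuals $x_i-m_i-s_i\xi_i$ are uncorrelated with every $\xi_l$, and $\mathrm{Cov}(\boldsymbol x)\succeq\boldsymbol C$.

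Finally, expansion in Hermite polynomials shows that functions of $\xi_i$ and $\xi_l$ have a correlation coefficient of modulus at most $|R_{il}|$. This gives the last bound. ∎

For user $k$, write $\boldsymbol b=[\hat{\boldsymbol h}_k\boldsymbol G-f_k\boldsymbol e_k^T\ \ \sigma_k]$, $\boldsymbol A=\varepsilon_k[\boldsymbol G\ \ \boldsymbol0]$ and $r=f_k\sqrt{\mu_k}$. The MSE constraint at level $\rho$ is $\|\boldsymbol b+\boldsymbol\delta\boldsymbol A\|_2\le r$ for all $\boldsymbol\delta\in\rho\mathcal B$. Consider the following LMI in $\boldsymbol G$, $f_k$ and $\lambda_1,\dots,\lambda_{2M}$:

$$\begin{bmatrix}r-\sum_i\lambda_i&\boldsymbol0&\tilde{\boldsymbol b}\\ \boldsymbol0&\mathrm{diag}(\lambda_1,\dots,\lambda_{2M})&\tilde{\boldsymbol A}\\ \tilde{\boldsymbol b}^T&\tilde{\boldsymbol A}^T&r\boldsymbol I\end{bmatrix}\succeq\boldsymbol0. \tag{2}$$

**Theorem 1:** The LMI (2) implies the MSE constraint at level 1. Conversely, the MSE constraint at level $\vartheta$ implies that (2) holds for some $\lambda_i$. Hence minimizing the power subject to (2) for all users is a $(\vartheta,0)$-method for the MSE problem.

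*Proof:* Since $\sigma_k>0$, either condition forces $r>0$. Put

$$\boldsymbol Q=\begin{bmatrix}\tilde{\boldsymbol b}\\ \tilde{\boldsymbol A}\end{bmatrix}\begin{bmatrix}\tilde{\boldsymbol b}\\ \tilde{\boldsymbol A}\end{bmatrix}^T, \tag{3}$$

with rows indexed by $0,\dots,2M$. By Schur complements, (2) is equivalent to

$$\boldsymbol Q\preceq r\,\mathrm{diag}\Big(r-\sum_i\lambda_i,\ \lambda_1,\dots,\lambda_{2M}\Big).$$

Evaluating both sides at $[1\ \ \tilde{\boldsymbol\delta}]$ proves the first claim.

For the converse, take any $\boldsymbol Z\succeq\boldsymbol0$ with $Z_{00}=1$ and $Z_{ii}\le1$. It has the form

$$\boldsymbol Z=\begin{bmatrix}1&\boldsymbol m\\ \boldsymbol m^T&\boldsymbol m^T\boldsymbol m+\boldsymbol C\end{bmatrix}, \tag{4}$$

with $\boldsymbol m$ and $\boldsymbol C$ as in Lemma 1. The lemma gives

$$\mathrm{Tr}\{\boldsymbol Q\boldsymbol Z\}\le\mathrm E\|\tilde{\boldsymbol b}+\boldsymbol x\tilde{\boldsymbol A}\|_2^2\le r^2. \tag{5}$$

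The maximization of the left-hand side over $\boldsymbol Z$ is strictly feasible. Duality therefore provides a diagonal matrix $\boldsymbol D\succeq\boldsymbol Q$ with trace at most $r^2$. Take $\lambda_i=D_{ii}/r$ for $i\ge1$. ∎

We will also use the seminorm

$$\nu(\boldsymbol A)=\max\big\{\mathrm{Tr}\{\tilde{\boldsymbol A}^T\boldsymbol C\tilde{\boldsymbol A}\}^{1/2}:\ \boldsymbol C\succeq\boldsymbol0,\ C_{ii}\le1\big\}.$$

It is computed by a semidefinite program (SDP). Lemma 1 with $\boldsymbol m=\boldsymbol0$ recovers Nesterov's bounds $\|\boldsymbol A\|_{\mathcal B}\le\nu(\boldsymbol A)\le\vartheta\|\boldsymbol A\|_{\mathcal B}$.

## IV. Lower Bound on the Loss

We use the following result of [12]. For every constant $\rho'<\vartheta$, it is NP-hard to approximate $\max_{\boldsymbol x\in\{\pm1\}^n}\|\boldsymbol x\boldsymbol T\|_2$ within a factor $\rho'$, where $\boldsymbol T$ is a given rational matrix. For real $\boldsymbol T$, this maximum equals $\|\boldsymbol T\|_{\mathcal B}/\sqrt2$. It remains to show that the freedom to choose the precoder does not remove this difficulty.

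**Theorem 2:** Fix $1\le\rho<\vartheta$ and $\gamma_0>0$. There is an $\eta>0$ such that a polynomial-time $(\rho,\eta)$-method, for either the MSE or the SINR problem, would imply P = NP. A randomized one would imply NP $\subseteq$ BPP. This holds already for $M=K$, equal $\varepsilon_k$, equal $\sigma_k$, and equal targets $\gamma_k\ge\gamma_0$. It also holds if the returned design may use unlimited power.

*Proof:* Let $\eta\le1/4$ be a small rational constant, and let $\boldsymbol T_0$ be a given matrix. After padding it with zeros and adding a tiny multiple of $\boldsymbol I$, we may assume that it is invertible. Let $\boldsymbol T$ be block diagonal with $q=\lceil2/\eta\rceil$ copies of $\boldsymbol T_0$, so that $\|\boldsymbol T\|_{\mathcal B}^2=q\|\boldsymbol T_0\|_{\mathcal B}^2$. Let $M=K$ be the order of $\boldsymbol T$, and take the rows of $\boldsymbol T^{-1}$ as channel estimates.

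Choose an integer target $\gamma\ge\max\{\gamma_0,2K/\eta^2\}$. Put $\mu=1/(1+\gamma)$, $\sigma^2\le\eta\mu$ and $P=\|\boldsymbol T\|_F^2$. For a trial value $s>0$, choose $\varepsilon$ with

$$(1-2\eta)\mu\le\rho^2\varepsilon^2s^2\le(1-\eta)\mu.$$

If $\|\boldsymbol T\|_{\mathcal B}\le s$, the design $\boldsymbol G=\boldsymbol T$, $f_k=1$ has MSE at most $\mu$ at level $\rho$. A method for either problem must then return a design.

Conversely, suppose that a design $\boldsymbol G$ is returned. In either problem it achieves the SINR $\gamma'=(1-\eta)\gamma$ at level 1. Write

$$\boldsymbol T^{-1}\boldsymbol G=\mathrm{diag}(z_1,\dots,z_K)(\boldsymbol I+\boldsymbol N),$$

where $\boldsymbol N$ has zero diagonal. The constraints at $\boldsymbol\delta=\boldsymbol0$ give $z_k\ne0$ and $\|\boldsymbol N\|_F^2\le K/\gamma'\le\eta^2$.

Let $k$ minimize $|z_k|$, and let $\boldsymbol\delta_0$ attain $\|\boldsymbol T_0\|_{\mathcal B}$. Consider the errors $\boldsymbol\delta=[t_1\boldsymbol\delta_0\ \cdots\ t_q\boldsymbol\delta_0]$ with $t_i\in[-1,1]$ and $\boldsymbol\delta\boldsymbol g_k=0$. The last condition consists of two real linear equations. At a vertex of the resulting polytope, at least $q-2$ of the $t_i$ equal $\pm1$. For that error, $\|\boldsymbol\delta\boldsymbol T\|_2^2\ge(1-\eta)\|\boldsymbol T\|_{\mathcal B}^2$.

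Average the constraint of user $k$ over $\pm\boldsymbol\delta$. Since the useful signal is $z_k$ at both points,

$$\frac{|z_k|^2}{\gamma'}\ge\varepsilon^2\|\boldsymbol\delta\boldsymbol G\|_2^2\ge\varepsilon^2(1-\eta)^2|z_k|^2\|\boldsymbol\delta\boldsymbol T\|_2^2.$$

Together with $\mu\gamma\ge1-\eta$, this yields

$$\|\boldsymbol T\|_{\mathcal B}^2\le\frac{\rho^2s^2}{(1-2\eta)(1-\eta)^5}.$$

For small $\eta$, a search over $s$ therefore approximates $\|\boldsymbol T_0\|_{\mathcal B}$ within a constant factor below $\vartheta$. ∎

## V. Robust SINR-Constrained Optimization

We now state the main result.

**Theorem 3:** Fix $\eta\in(0,1)$. The SINR problem has a randomized polynomial-time $(\rho,\eta)$-method in each of the following cases:

- (a) all $\gamma_k\ge\gamma_0>1$, and $\rho=(1+\eta)\,\vartheta\,\gamma_0/(\gamma_0-1)$;
- (b) all $\gamma_k\ge\gamma_0$ for a fixed $\gamma_0>0$, and $\rho=6(1+\eta)\vartheta$;
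- (c) $K$ is fixed, the targets are arbitrary, and $\rho=1+\eta$.

The proof has three parts. We first show that only a bounded number of users need a non-convex constraint. We then construct a short list of channels on which a precoder can be tested. Finally, we learn how the signal phases of the exceptional users depend on the error.

Let $\boldsymbol G_{-k}$ be $\boldsymbol G$ without its $k$th column. Throughout this section,

$$d_k=\frac{\hat{\boldsymbol h}_k\boldsymbol g_k}{\sqrt{\gamma_k}},\quad \boldsymbol c_k=\frac{\varepsilon_k\boldsymbol g_k}{\sqrt{\gamma_k}},\quad \boldsymbol b_k=[\hat{\boldsymbol h}_k\boldsymbol G_{-k}\ \ \sigma_k],\quad \boldsymbol A_k=\varepsilon_k[\boldsymbol G_{-k}\ \ \boldsymbol0].$$

The SINR constraint at level $\rho$ becomes

$$|d_k+\boldsymbol\delta\boldsymbol c_k|\ge\|\boldsymbol b_k+\boldsymbol\delta\boldsymbol A_k\|_2,\qquad\forall\boldsymbol\delta\in\rho\mathcal B. \tag{6}$$

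Rotating the phases of the columns of $\boldsymbol G$ changes neither the power nor any SINR. We may therefore assume $d_k>0$. The user index is dropped when a single user is considered.

### A. Reduction to a Few Non-Convex Constraints

**Lemma 2:** Let $\boldsymbol G$ satisfy (6) for all users, with all $\gamma_k\ge\gamma_0$. There is a set $\mathcal S$ of at most $L$ users such that every $k\notin\mathcal S$ satisfies

$$\Re\{d_k+\boldsymbol\delta\boldsymbol c_k\}\ge\|\boldsymbol b_k+\boldsymbol\delta\boldsymbol A_k\|_2,\qquad\forall\boldsymbol\delta\in(\rho/\kappa)\mathcal B. \tag{7}$$

One can take

- (a) $L=1$ and $\kappa=\gamma_0/(\gamma_0-1)$, if $\gamma_0>1$;
- (b) $L=\lceil3(1+1/\gamma_0)\rceil$ and $\kappa=6$, for any $\gamma_0>0$.

*Proof:* Square (6) and average over $\pm\rho\boldsymbol\delta$. This gives

$$d^2-\|\boldsymbol b\|_2^2\ge\rho^2\big(\|\boldsymbol\delta\boldsymbol A\|_2^2-|\boldsymbol\delta\boldsymbol c|^2\big),\qquad\forall\boldsymbol\delta\in\mathcal B. \tag{8}$$

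We claim that (7) holds with $\kappa=1+1/\Gamma$ whenever

$$d^2-\|\boldsymbol b\|_2^2\ge\Gamma\rho^2\|\boldsymbol c\|_{\mathcal B}^2. \tag{9}$$

The function $\phi(\boldsymbol\delta)=\Re\{d+\boldsymbol\delta\boldsymbol c\}-\|\boldsymbol b+\boldsymbol\delta\boldsymbol A\|_2$ is concave. Put $w=\rho^2\|\boldsymbol c\|_{\mathcal B}^2/(2d)$. By (9), $\phi(\boldsymbol0)\ge\Gamma w$. By (6) and the inequality $|d+z|\le d+\Re z+|z|^2/(2d)$, we have $\phi\ge-w$ on $\rho\mathcal B$. Concavity gives $\phi(t\boldsymbol\delta)\ge0$ for $t=\Gamma/(1+\Gamma)$ and $\boldsymbol\delta\in\rho\mathcal B$. This proves the claim.

(a) Let $\mathcal S$ consist of one user with the largest $\|\boldsymbol g_k\|_{\mathcal B}$. Every other user has $\|\boldsymbol A\|_{\mathcal B}^2\ge\gamma_0\|\boldsymbol c\|_{\mathcal B}^2$. Thus (8) implies (9) with $\Gamma=\gamma_0-1$.

(b) Let $\mathcal S$ be the set of users for which (9) fails with $\Gamma=1/5$. Consider $k\in\mathcal S$, and note that $\boldsymbol c\ne\boldsymbol0$.

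Multiply a maximizer of $|\boldsymbol\delta\boldsymbol c|$ over $\mathcal B$ by $\rho/\sqrt2$ and by a suitable phase. We obtain $\boldsymbol\delta\in\rho\mathcal B$ with

$$\boldsymbol\delta\boldsymbol c=-\rho\|\boldsymbol c\|_{\mathcal B}/\sqrt2,\qquad\|\boldsymbol\delta\boldsymbol A\|_2\le\rho\|\boldsymbol A\|_{\mathcal B}/\sqrt2.$$

The useful signal cannot vanish between $\boldsymbol0$ and $\boldsymbol\delta$, so $d>\rho\|\boldsymbol c\|_{\mathcal B}/\sqrt2$. Moreover, (6) gives $d-\|\boldsymbol b\|_2\ge\rho(\|\boldsymbol c\|_{\mathcal B}-\|\boldsymbol A\|_{\mathcal B})/\sqrt2$. Hence

$$d^2-\|\boldsymbol b\|_2^2\ge\tfrac12\rho^2\|\boldsymbol c\|_{\mathcal B}\big(\|\boldsymbol c\|_{\mathcal B}-\|\boldsymbol A\|_{\mathcal B}\big).$$

Since (9) fails, it follows that $\|\boldsymbol c\|_{\mathcal B}<\frac53\|\boldsymbol A\|_{\mathcal B}\le\frac53\varepsilon_k\|\boldsymbol G\|_{\mathcal B}$.

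Now let $\boldsymbol\delta^\star$ attain $\|\boldsymbol G\|_{\mathcal B}$. Inserting it into (8) gives

$$\|\boldsymbol G\|_{\mathcal B}^2-(1+1/\gamma_k)|\boldsymbol\delta^\star\boldsymbol g_k|^2<\tfrac59\|\boldsymbol G\|_{\mathcal B}^2.$$

The numbers $|\boldsymbol\delta^\star\boldsymbol g_k|^2$ sum to $\|\boldsymbol G\|_{\mathcal B}^2$ over all users. Therefore $|\mathcal S|\le\frac94(1+1/\gamma_0)$. ∎

### B. Construction of Test Channels

In (6) the error acts on both sides. A test channel must therefore produce large interference while giving a prescribed useful signal, and the expectation bound (5) is not enough. The next lemma achieves both with the same enlargement $\vartheta$.

**Lemma 3:** Fix $\alpha\in(0,1]$. Suppose that $\|\boldsymbol c\|_1\le1/2$, $\|\boldsymbol b\|_2\le1$ and $\|\boldsymbol A\|_{\mathcal B}\le1$. In time polynomial in the input length and in $\log(1/p)$, one can sample a list $\mathcal L\subset\vartheta\mathcal B$ with the following property. With probability at least $1-p$, for every $\boldsymbol\delta\in\mathcal B$ there is a $\boldsymbol\delta'\in\mathcal L$ such that

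$$|\boldsymbol\delta'\boldsymbol c-\boldsymbol\delta\boldsymbol c|\le\alpha,\qquad \|\boldsymbol b+\boldsymbol\delta'\boldsymbol A\|_2\ge\|\boldsymbol b+\boldsymbol\delta\boldsymbol A\|_2-\alpha. \tag{10}$$

If $\boldsymbol A$ has a bounded number of columns, one can take $\mathcal L\subset\mathcal B$.

*Proof:* See Appendix A. ∎

### C. Solution by the Ellipsoid Method and Phase Learning

Put $\beta=\eta^2/9$. Let $\mathcal G$ be the convex set of precoders with $\|\boldsymbol G\|_F^2\le(1+\eta/3)P$ and, for all $k$,

$$d_k\in\mathbb R,\quad d_k\ge\sigma_k/2,\quad\|\boldsymbol c_k\|_1\le2d_k,\quad\|\boldsymbol b_k\|_2\le4d_k,\quad\nu(\boldsymbol A_k)\le4d_k.$$

On $\mathcal G$, Lemma 3 applies to the data of user $k$ divided by $4d_k$.

The phase of the useful signal is the phase of $1+\boldsymbol\delta\boldsymbol c_k/d_k$. For $k\in\mathcal S$, we keep an estimate $\boldsymbol v_k$ of the ratio $\boldsymbol c_k/d_k$ of an unknown feasible precoder. The estimate is the mean of a probability distribution $\boldsymbol p_k$ on the $4M$ atoms

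$$\pm\sqrt2\,\boldsymbol e_m,\qquad\pm j\sqrt2\,\boldsymbol e_m,\qquad m=1,\dots,M.$$

For $k\notin\mathcal S$, we set $\boldsymbol v_k=\boldsymbol0$.

Let $\omega_k(\boldsymbol\delta)$ be the unit complex number with the phase of $1+\boldsymbol\delta\boldsymbol v_k$, or 1 if that number is zero. Define the slack

$$s_k(\boldsymbol G,\boldsymbol\delta)=\Re\big\{\overline{\omega_k(\boldsymbol\delta)}\,(d_k+\boldsymbol\delta\boldsymbol c_k)\big\}-(1-\eta/3)\|\boldsymbol b_k+\boldsymbol\delta\boldsymbol A_k\|_2.$$

For fixed estimates, it is concave in $\boldsymbol G$.

**Algorithm 1** One trial for a given set $\mathcal S$ with $|\mathcal S|\le L$.

Start with uniform distributions $\boldsymbol p_k$. Perform the following steps for $R=1+\lfloor2592L\beta^{-2}\ln(4M)\rfloor$ rounds.

1. Run the ellipsoid method over $\mathcal G$ for a polynomial number of steps. At each query point in $\mathcal G$, sample the lists $\mathcal L_k$ of Lemma 3 with $\alpha=\beta/32$.
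   - If $s_k(\boldsymbol G,\boldsymbol\delta)\ge\beta d_k/4$ for all $k$ and all $\boldsymbol\delta\in\mathcal L_k$, return $\boldsymbol G/\sqrt{1+\eta/3}$.
   - Otherwise, record a violating pair $(k,\boldsymbol\delta)$ and cut with its constraint.
2. Let $(k_i,\boldsymbol\delta_i)$ be the pairs recorded in this round. Compute a probability vector $(\pi_i)$ such that
$$\max_{\boldsymbol G\in\mathcal G}\ \sum_i\pi_i\big(s_{k_i}(\boldsymbol G,\boldsymbol\delta_i)-\beta d_{k_i}/3\big)<\tfrac\beta6\min_k\sigma_k. \tag{11}$$
3. Draw $k$ uniformly from $\mathcal S$. Draw $i$ from $(\pi_i)$, conditioned on $k_i=k$. Draw $\psi$ uniformly from $\{\pm1,\pm j\}$.
4. Multiply the weight of each atom $\boldsymbol a$ in $\boldsymbol p_k$ by $\exp(\beta\,\Re\{\psi\boldsymbol\delta_i\boldsymbol a\}/108)$, and renormalize.

If a step cannot be carried out, the trial ends without a result.

*Proof of Theorem 3:* We run polynomially many trials for each set $\mathcal S$ of size at most $L$. We return the first design found, and decline if there is none. Consider first cases (a) and (b), with $L$ and $\kappa$ from Lemma 2.

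*Safety.* Choose $p$ so small that all sampled lists have the property in Lemma 3, except with probability $1/3$. Suppose that $\boldsymbol G$ passes the test in Step 1. For $\boldsymbol\delta\in\mathcal B$, take $\boldsymbol\delta'\in\mathcal L_k$ as in (10). After rescaling, each of the two errors in (10) is at most $\beta d_k/8$. Hence

$$|d_k+\boldsymbol\delta\boldsymbol c_k|\ge(1-\eta/3)\|\boldsymbol b_k+\boldsymbol\delta\boldsymbol A_k\|_2.$$

The returned precoder has power at most $P$. Its SINRs are at least $\gamma_k(1-\eta/3)^2/(1+\eta/3)\ge(1-\eta)\gamma_k$.

*Margins of a feasible precoder.* Let $\boldsymbol G^\star$ have power at most $P$ and be feasible at level $\kappa\rho_1$, where $\rho_1=(1+\eta)\vartheta$. Take its set $\mathcal S$ from Lemma 2. Then (6) holds on $\rho_1\mathcal B$ for all users, and (7) holds there for $k\notin\mathcal S$. In this paragraph and the next, $d,\boldsymbol c,\boldsymbol b,\boldsymbol A$ refer to $\boldsymbol G^\star$.

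The box $\mathcal B$ contains all vectors whose entries have modulus at most 1. Since the useful signal does not vanish, $\|\boldsymbol c\|_1<d$. Also $\sigma_k\le\|\boldsymbol b\|_2\le d$. From (8) we get $\|\boldsymbol A\|_{\mathcal B}^2\le3d^2$, and thus $\nu(\boldsymbol A)<3d$. Consequently, within the subspace where all $d_k$ are real, $\mathcal G$ contains a ball around $\boldsymbol G^\star$ whose radius has polynomial binary length.

Let $\boldsymbol\delta\in\vartheta\mathcal B$. For $k\notin\mathcal S$, applying (7) at $(1+\eta)\boldsymbol\delta$ gives $\Re\{d+\boldsymbol\delta\boldsymbol c\}\ge\eta d/3$. For $k\in\mathcal S$, adding entries of modulus at most $\eta\vartheta$ to $\boldsymbol\delta$ cannot make the signal vanish. Therefore

$$|d+\boldsymbol\delta\boldsymbol c|\ge\max\big\{\eta\vartheta\|\boldsymbol c\|_1,\ d-\sqrt2\,\vartheta\|\boldsymbol c\|_1\big\}\ge\eta d/3.$$

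Put $\boldsymbol v_k^\star=\boldsymbol c/d$. Define $E_k(\boldsymbol\delta)=|\boldsymbol\delta(\boldsymbol v_k^\star-\boldsymbol v_k)|$ for $k\in\mathcal S$, and $E_k=0$ for the other users. For $k\in\mathcal S$, the triangle inequality gives

$$\Re\big\{\overline{\omega_k(\boldsymbol\delta)}(1+\boldsymbol\delta\boldsymbol v_k^\star)\big\}\ge|1+\boldsymbol\delta\boldsymbol v_k^\star|-2E_k(\boldsymbol\delta).$$

For every user we conclude that

$$s_k(\boldsymbol G^\star,\boldsymbol\delta)\ge\big(\beta-2E_k(\boldsymbol\delta)\big)d_k^\star,\qquad\forall\boldsymbol\delta\in\vartheta\mathcal B, \tag{12}$$

where $d_k^\star$ is the value of $d_k$ at $\boldsymbol G^\star$.

*A failed round exposes a phase error.* Suppose that Step 1 returns nothing. Then no $\boldsymbol G'\in\mathcal G$ satisfies $s_{k_i}(\boldsymbol G',\boldsymbol\delta_i)\ge\beta d_{k_i}/3$ for all $i$. Indeed, such a point would exceed every recorded cut by at least $\beta\min_k\sigma_k/24$. Contracting the ball around $\boldsymbol G^\star$ toward $\boldsymbol G'$ would give a ball that survives all cuts and whose radius has polynomial binary length. The volume of the search ellipsoid rules this out after polynomially many steps [18].

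By the minimax theorem, some probability vector makes the left-hand side of (11) negative. A vector satisfying (11) can therefore be computed by convex optimization. Insert $\boldsymbol G^\star$ into (11), and use (12) and $d_k^\star\ge\sigma_k$. This gives

$$\sum_i\pi_i\,d_{k_i}^\star\big(E_{k_i}(\boldsymbol\delta_i)-\beta/4\big)>0.$$

Thus some $k\in\mathcal S$ has positive mass under $(\pi_i)$, and its conditional mean of $E_k(\boldsymbol\delta_i)$ exceeds $\beta/4$.

Since $\|\boldsymbol v_k^\star\|_1<1$, the vector $\boldsymbol v_k^\star$ is the mean of a distribution $\boldsymbol p_k^\star$ on the atoms. Every atom satisfies $|\boldsymbol\delta_i\boldsymbol a|\le2\vartheta<3$, so $E_k\le6$. Hence $E_k(\boldsymbol\delta_i)\ge\beta/8$ with conditional probability at least $\beta/48$. With probability at least $\beta/(192L)$, Step 3 therefore produces

$$\Re\{\psi\boldsymbol\delta_i(\boldsymbol v_k^\star-\boldsymbol v_k)\}\ge\beta/12. \tag{13}$$

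*Few corrections suffice.* Let $\chi=\beta/108$ and $\ell(\boldsymbol a)=\Re\{\psi\boldsymbol\delta_i\boldsymbol a\}\in[-3,3]$. If (13) holds, Step 4 decreases the relative entropy $D(\boldsymbol p_k^\star\|\boldsymbol p_k)$ by

$$\chi\,\mathrm E_{\boldsymbol p_k^\star}\{\ell\}-\ln\mathrm E_{\boldsymbol p_k}\{e^{\chi\ell}\}\ge\frac{\chi\beta}{12}-\frac{9\chi^2}{2}=\frac{\beta^2}{2592},$$

where we used Hoeffding's lemma. These entropies are nonnegative, and initially their sum is at most $L\ln(4M)$. Hence (13) cannot hold in all $R$ rounds.

In each round, given the past, either a design is returned or (13) holds with probability at least $\beta/(192L)$. A trial thus returns a design with probability at least $(\beta/(192L))^R$. For fixed $\eta$ and $L$, this is an inverse polynomial in $M$. Polynomially many trials prove completeness.

In case (c), let $\mathcal S$ contain all users, and put $L=K$ and $\kappa=1$. Use the last statement of Lemma 3. The same proof applies with $\rho_1=1+\eta$ and with test errors in $\mathcal B$. ∎

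## VI. Examples and Discussion

Three single-user examples show how the earlier designs compare. In each, the power budget is taken sufficiently large.

*Convex restriction of the SINR constraint.* Let $M=1$ and $\hat h=1$. The exact SINR problem is feasible whenever $\rho\varepsilon<1$. The restriction in [2, (22)] requires $|\arg(hg)|\le\arctan(1/\sqrt\gamma)$ for every admissible $h$. At level 1, the channels $1\pm j\varepsilon$ then force $\varepsilon\le1/\sqrt\gamma$. The loss is at least $\sqrt\gamma$. The MSE-based design in [2] is at least as restrictive.

*Enclosing ball.* Let $\hat{\boldsymbol h}=\boldsymbol e_1^T$. The exact SINR problem is again feasible whenever $\rho\varepsilon<1$. The ball around the level-1 box contains the zero channel once $\varepsilon\sqrt{2M}\ge1$. Even an exact solver for balls therefore loses a factor $\sqrt{2M}$.

*The compact LMIs of [2, Theorem 6].* Let $M=1$ and $\hat h=1$. Taking traces of the leading $2\times2$ blocks in those LMIs gives $f\sqrt\mu\ge2\varepsilon|g|$. The nominal constraint gives $f\le|g|/(1-\sqrt\mu)$. The exact MSE problem is feasible whenever $\sqrt2\,\rho\varepsilon<\sqrt\mu$. The loss is thus at least $\sqrt2(1-\sqrt\mu)$, which exceeds $\vartheta$ for small $\mu$.

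As $\eta\to0$, the loss in Theorem 3(a) is about 1.39 for targets of at least 10 dB, and about 1.27 for targets of at least 20 dB. The lower bound is $\vartheta\approx1.25$. Expressed as a reduction of the quantizer step around a fixed estimate, $\vartheta$ corresponds to about 0.33 bit per real channel coefficient.

### A. Notes on Computational Complexity

The MSE design has $K$ LMIs of order $2M+2K+3$ and is suitable for standard solvers.

Theorem 3 is a complexity result. The degree of its running time grows polynomially in $1/\eta$ and is very large. It also depends on $\gamma_0$ in case (b) and on $K$ in case (c). The dependence on the numerical data, including the power budget and the noise levels, is polynomial in their binary length.

The targets in the proof of Theorem 2 grow with the system size. The lower bound therefore concerns the class of instances with all targets at least $\gamma_0$, which is also the class in Theorem 3(a) and (b).

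## VII. Conclusion

For box uncertainty with MSE targets, the best loss attainable by a safe polynomial-time method is exactly $\sqrt{\pi/2}$, unless P = NP. For the exact SINR problem, with targets at least $\gamma_0>1$ and arbitrarily small fixed tolerance, it lies between $\sqrt{\pi/2}$ and $\sqrt{\pi/2}\,\gamma_0/(\gamma_0-1)$, unless NP $\subseteq$ BPP. Non-convexity therefore costs asymptotically nothing in box size at high targets.

We have not determined whether the factor $\gamma_0/(\gamma_0-1)$ is needed. It also remains open whether the tolerance can be removed, and how the SINR problem behaves when different users have boxes of different shapes.

## Appendix A: Proof of Lemma 3

Put $n=2M$ and identify $\boldsymbol\delta$ with $\boldsymbol x=\tilde{\boldsymbol\delta}$. Then $\boldsymbol\delta\boldsymbol c=\boldsymbol x\boldsymbol c'$, where $\boldsymbol c'$ stacks $\boldsymbol c$ and $j\boldsymbol c$. The weights $w_i=|c_i'|$ sum to at most 1. Define $\boldsymbol Q$ by (3), and set

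$$\tau=\alpha^2/9,\qquad\zeta=(\tau^3/588)^2,\qquad T=\lceil2/\zeta\rceil.$$

Let $\mathcal V=\{0,\pm1/N,\dots,\pm1\}$ with $N=\lceil1/\tau\rceil$.

*A family of SDPs.* A node $u$ is a sequence of at most $T$ pairs $(i,v)\in\{1,\dots,n\}\times\mathcal V$. To each node we assign a matrix variable

$$\boldsymbol Z_u=\begin{bmatrix}p_u&\boldsymbol y_u\\ \boldsymbol y_u^T&\boldsymbol Y_u\end{bmatrix}\succeq\boldsymbol0,\qquad(\boldsymbol Y_u)_{ii}\le p_u,$$

with $p_\emptyset=1$ at the empty sequence. For each node of length below $T$, each $i$ and each $v$, we require

$$\boldsymbol Z_u=\sum_{v'\in\mathcal V}\boldsymbol Z_{u,(i,v')},\qquad \boldsymbol Z_{u,(i,v)}(\boldsymbol e_i-v\boldsymbol e_0)=\boldsymbol0. \tag{14}$$

Given $z\in\tau(\mathbb Z+j\mathbb Z)$ with $|z|\le2$, and $\theta\in\tau\mathbb Z\cap[0,4]$, we also require at every node that

$$|\boldsymbol y_u\boldsymbol c'-zp_u|\le\tau p_u,\qquad\mathrm{Tr}\{\boldsymbol Q\boldsymbol Z_u\}\ge\theta p_u. \tag{15}$$

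For fixed $\alpha$, this gives a bounded number of SDPs, each of polynomial size.

*Every error gives a feasible SDP.* Round $\boldsymbol\delta\in\mathcal B$ to the nearest point $\boldsymbol x^\circ\in\mathcal V^n$. This changes each of $\boldsymbol\delta\boldsymbol c$ and $\|\boldsymbol b+\boldsymbol\delta\boldsymbol A\|_2$ by at most $\tau/2$. Choose $z$ within $\tau$ of $\boldsymbol x^\circ\boldsymbol c'$, and choose $\theta$ with

$$\theta\le\|\tilde{\boldsymbol b}+\boldsymbol x^\circ\tilde{\boldsymbol A}\|_2^2<\theta+\tau.$$

Set $\boldsymbol Z_u=[1\ \ \boldsymbol x^\circ]^T[1\ \ \boldsymbol x^\circ]$ if $x_i^\circ=v$ for all pairs $(i,v)$ in $u$, and $\boldsymbol Z_u=\boldsymbol0$ otherwise. This is a feasible solution.

*A node with small correlations.* Take any feasible solution of one of the SDPs. At a node with $p_u>0$, write $\boldsymbol Z_u/p_u$ in the form (4), with mean $\boldsymbol m$ and covariance $\boldsymbol C$. Put $V(u)=\sum_iw_im_i^2\in[0,1]$.

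Fix an index $l$. Let $q_v=p_{u,(l,v)}/p_u$, and let $\boldsymbol m^v$ be the mean at the child $(u,(l,v))$. Children with $q_v=0$ have zero matrices and are omitted. By (14),

$$\boldsymbol m=\sum_vq_v\boldsymbol m^v,\qquad C_{il}=\sum_vq_v\,v\,(m_i^v-m_i).$$

The Cauchy–Schwarz inequality gives

$$\sum_vq_vV(u,(l,v))-V(u)=\sum_iw_i\sum_vq_v(m_i^v-m_i)^2\ge\sum_iw_iC_{il}^2.$$

If the last sum exceeds $\zeta$, some child increases $V$ by more than $\zeta/2$ and has $q_v\ge\zeta/(2|\mathcal V|)$. This is because the children with smaller $q_v$ contribute at most $\zeta/2$ in total.

Such a step cannot occur $T$ times in a row. Starting from the empty sequence, we therefore reach a node at which

$$\sum_iw_iC_{il}^2\le\zeta\qquad\text{for all }l. \tag{16}$$

Its weight $p_u$ is bounded below by a positive constant depending only on $\alpha$, so numerical errors are not amplified by the normalization.

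*Rounding.* Apply Lemma 1 at this node, and let $\boldsymbol\delta'\in\vartheta\mathcal B$ be the sampled vector. By (16),

$$\mathrm E|\boldsymbol\delta'\boldsymbol c-\boldsymbol m\boldsymbol c'|^2\le49\sum_{i,l}w_iw_l|C_{il}|\le49\sqrt\zeta=\tau^3/12.$$

Hence $|\boldsymbol\delta'\boldsymbol c-\boldsymbol m\boldsymbol c'|>\tau$ with probability at most $\tau/12$.

By Lemma 1 and (15), the variable $\|\boldsymbol b+\boldsymbol\delta'\boldsymbol A\|_2^2$ has mean at least $\theta$. It is also bounded by $(1+\vartheta)^2<6$. It is therefore at least $\theta-\tau$ with probability at least $\tau/6$.

With probability at least $\tau/12$, we thus have both

$$|\boldsymbol\delta'\boldsymbol c-z|\le2\tau\qquad\text{and}\qquad\|\boldsymbol b+\boldsymbol\delta'\boldsymbol A\|_2^2\ge\theta-\tau.$$

For every $\boldsymbol\delta$ associated with $(z,\theta)$, such a sample satisfies (10), since $4\tau\le\alpha$ and $\sqrt{2\tau}+\tau/2\le\alpha$. Let $\mathcal L$ consist of independent samples from each feasible SDP. A number of samples proportional to $1+\log(1/p)$ makes all of these SDPs succeed with probability at least $1-p$.

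Finally, suppose that $\boldsymbol A$ has a bounded number of columns. The vectors $\boldsymbol\delta[\boldsymbol c\ \ \boldsymbol A]$ then lie in a bounded set of bounded dimension. Cover that set by cubes of diameter $\alpha$. For each cube, use a linear program to find a preimage in $\mathcal B$, if one exists. These preimages form the required list. ∎
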